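\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{axiom}{Axiom}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\lev}{\operatorname{lev}}

\title{Qualified desirability and transitive social rankings:\\ exact thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two players can be compared by adding each of them, in turn, to the same coalition. Strict desirability, the axiom shared by the five social rankings characterized by Aleandri, Fritz and Moretti, puts $i$ above $j$ when $i$ wins some of these comparisons and loses none. We determine how far this axiom can be strengthened before it conflicts with transitivity. The stronger axiom puts $i$ above $j$ whenever $i$ wins more than $\lambda$ times as often as $j$, and we look for the least feasible $\lambda\ge1$.

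For arbitrary coalitional rankings with $n\ge4$ players and at most $k+1$ classes, it is $\min\{n-1,k\}$. For legislatures in which $k\ge2$ houses vote in sequence, with arbitrary quotas and any number of parties, it is $\frac12\big(k-1+\sqrt{(k-1)(k+3)}\big)$. For two houses voting by simple majority it depends on the parity of the first house: it is the golden ratio for an even number of seats and $(1+\sqrt{17})/4$ for an odd number. Below each legislative threshold there is a legislature in which every party is defeated. At the threshold, the Banzhaf ranking for an explicit valuation of the outcomes meets the axiom. We also find the threshold when desirability is complete at every level, and characterize an optimal solution for bicameral legislatures with arbitrary quotas by two independent axioms.
\end{abstract}

\noindent\textbf{Keywords}: Social ranking, Desirability, Qualified majority, Multicameral legislature, Banzhaf value

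\section{Introduction}

A \emph{ceteris paribus} (CP) comparison of two players $i$ and $j$ sets $S\cup\{i\}$ against $S\cup\{j\}$, where the coalition $S$ contains neither of them. Player $i$ is \emph{strictly more desirable} than $j$ if $i$ wins at least one such comparison and loses none \cite{isbell,mp}. Aleandri, Fritz and Moretti \cite{afm} use agreement with this relation as the common axiom in their characterizations of five \emph{social ranking solutions}, that is, rules for ranking players from a ranking of their coalitions. One of the five, the CP-majority \cite{haret}, follows every majority of CP-comparisons and can cycle. The others, lex-cel \cite{blm}, $L^{(1)}$ \cite{amrs} and their duals, are transitive but can overrule majorities of any size (Proposition~\ref{prop:iws}). The paper \cite{afm} applies these solutions to a bicameral legislature and ends by asking which axioms guarantee transitivity.

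Our goal is to find the exact point between unanimity and simple majority at which transitivity is lost. We say that $i$ \emph{$\lambda$-defeats} $j$ if $i$ wins more than $\lambda$ times as many CP-comparisons as $j$. The \emph{threshold} of a class of games is the least $\lambda\ge1$ for which a transitive solution can respect all $\lambda$-defeats. We obtain four thresholds. In the last three, the number of players is unrestricted.
\begin{enumerate}
\item For all coalitional rankings with $n\ge4$ players and at most $k+1$ classes, the threshold is $\min\{n-1,k\}$ (Theorem~\ref{thm:all}).
\item For $k\ge2$ houses voting in sequence with arbitrary quotas, it is the positive root of $\lambda^2=(k-1)(\lambda+1)$ (Theorem~\ref{thm:houses}).
\item For two houses voting by simple majority, it is $\varphi=(1+\sqrt5)/2$ if the first house has even size and $\psi=(1+\sqrt{17})/4$ if it has odd size (Theorem~\ref{thm:parity}). These ratios are majorities of about $61.8\%$ and $56.2\%$ of the untied comparisons.
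\item For games with levels $0,\dots,k$, where $k\ge2$, whose desirability relation is complete at every level, it is $\rho/(1-\rho)$, where $\rho^{\lfloor k/2\rfloor}+\rho^{\lceil k/2\rceil}=1$ (Theorem~\ref{thm:complete}).
\end{enumerate}
Each lower bound is an explicit cycle, so it uses no axiom other than transitivity. The upper bounds in the last three cases are attained by the Banzhaf value \cite{banzhaf}, once suitable numbers are attached to the outcomes.

These numbers have an interest of their own. The three outcomes of a bicameral procedure are given the values $0,1,2$ in \cite{mbq}, and the arbitrariness of such values is one motivation for the ordinal approach of \cite{afm}. Our purely ordinal requirement selects a valuation. For two houses with arbitrary quotas, the only increasing values whose Banzhaf ranking attains the threshold are $0,1,\varphi^2$, up to a change of origin and unit. Moreover, this ranking is characterized by two axioms, neither of which implies transitivity (Theorem~\ref{thm:char}).

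The closest earlier work is that of Haret et al.\ \cite{haret}, who exhibit a Condorcet-like paradox for the CP-majority and study a form of single-peakedness as a remedy. Moretti and \"Ozt\"urk \cite{mo} prove impossibility results for transitive social rankings. Recent papers treat consistency axioms \cite{sam,smr} and monotonic rankings \cite{fm}. We know of no earlier threshold for qualified CP-majorities. For ordinary electorates with $n$ alternatives, the critical majority $(n-1)/n$ is classical \cite{craven,fg,greenberg}, and Theorem~\ref{thm:all} transfers it to our setting. The idea that structure in the domain lowers the critical majority is familiar from Caplin and Nalebuff \cite{cn}. The figure $61.8\%$ also arises, in a different model, for three nontransitive dice \cite{trybula,usiskin}. Our examples are assembled from elementary voters, in the spirit of McGarvey \cite{mcgarvey}, and are encoded in seats by standard subset-sum devices \cite{karp}.

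Section~\ref{sec:not} fixes the notation and Section~\ref{sec:ax} presents the axioms. Section~\ref{sec:main} proves the thresholds and the characterization. Section~\ref{sec:comp} relates our axioms to those of \cite{afm}, Section~\ref{sec:case} returns to the Dutch parliament, and Section~\ref{sec:final} lists what remains open.

\section{Notation and preliminary notions}\label{sec:not}

Let $N$ be a finite set of $n$ players, and write $S+i$ for $S\cup\{i\}$. For $k\ge1$, a \emph{game with levels $0,\dots,k$} is a map $v:2^N\to\{0,\dots,k\}$ with $v(\emptyset)=0$. It represents the \emph{coalitional ranking} in which $S\succsim S'$ if and only if $v(S)\ge v(S')$. Every ranking of the nonempty coalitions with at most $k+1$ equivalence classes has such a representation. For distinct $i,j\in N$ put
\[
D_{ij}=\{S\subseteq N\setminus\{i,j\}: v(S+i)>v(S+j)\},\qquad d_{ij}=|D_{ij}|.
\]
The CP-majority ranks $i$ at least as high as $j$ when $d_{ij}\ge d_{ji}$. Player $i$ is strictly more desirable than $j$ when $d_{ij}>0=d_{ji}$.

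For $y\in\Z^k$, let $\lev(y)$ be the largest $r\in\{0,\dots,k\}$ such that $y_1,\dots,y_r\ge0$. We write $e_1,\dots,e_k$ for the unit vectors and $\mathbf 1$ for their sum. Weights are extended from players to coalitions by summation.

\begin{definition}
A \emph{$k$-house legislature} gives each party $i$ a vector of seats $w(i)\in\Z_{\ge0}^k$ and each house $r$ an integer quota $q_r$ with $1\le q_r\le w_r(N)$. Its game is $v(S)=\lev(w(S)-q)$. House $r$ votes by \emph{simple majority} if $q_r=\lfloor w_r(N)/2\rfloor+1$.
\end{definition}

Thus $v(S)$ is the number of houses that a bill backed by $S$ passes before it is first rejected. For $k=2$ this is the bicameral model of \cite{mbq,afm}.

Level $r\in\{1,\dots,k\}$ of a game is \emph{complete} if there are no players $i,j$ and coalitions $S,S'\subseteq N\setminus\{i,j\}$ with
\[
v(S+i)\ge r>v(S+j)\quad\text{and}\quad v(S'+j)\ge r>v(S'+i).
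\]
This is the usual completeness of desirability, with winning defined as reaching level $r$. It holds whenever reaching level $r$ is equivalent to meeting one weighted quota. In particular, level $1$ of every legislature is complete.

A \emph{solution} $R$ on a class of games assigns to each game $v$ a total binary relation $R^v$ on its players, with strict part $P^v$. It is \emph{transitive} if every $R^v$ is.

Let $\eta_r(i)$ be the number of coalitions that contain $i$ and have level at least $r$. Put $\eta(i)=(\eta_1(i),\dots,\eta_k(i))$ and $\Delta(i,j)=\eta(i)-\eta(j)$. Lex-cel follows the sign of the last nonzero coordinate of $\Delta(i,j)$, and dual-lex follows the sign of the first.

\begin{definition}
A \emph{scale} is a vector $c$ of $k$ positive reals. It gives level $r$ the value $u_r=c_1+\dots+c_r$, with $u_0=0$. The transitive solution $R_c$ ranks the players by decreasing score $c\cdot\eta(i)$.
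\end{definition}

Coalitions containing both $i$ and $j$ cancel in $\Delta(i,j)$, so
\begin{equation}\label{eq:score}
c\cdot\Delta(i,j)=\sum_{S\subseteq N\setminus\{i,j\}}\gamma(S),\qquad\text{where }\gamma(S)=u_{v(S+i)}-u_{v(S+j)}.
\end{equation}
Hence $R_c$ is the ranking by the Banzhaf value of the game $S\mapsto u_{v(S)}$.

\begin{example}
Let four parties hold $(2,0,1,1)$ seats in the first house and $(0,2,1,1)$ in the second, with quotas $2$ and $3$. The pair $(v(S+1),v(S+2))$ is $(1,0)$ for $S=\emptyset,\{3\},\{4\}$, and $(1,2)$ for $S=\{3,4\}$. So $d_{12}=3$, $d_{21}=1$ and $\Delta(1,2)=(3,-1)$. Lex-cel prefers party $2$, while the CP-majority and $R_{(1,\varphi)}$ prefer party $1$.
\end{example}

\section{Properties for social rankings}\label{sec:ax}

We first recall the central axiom of \cite{afm} and then strengthen it.

\begin{axiom}[Strict Desirability (SDes)]
If $d_{ij}>0=d_{ji}$, then $iP^vj$.
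\end{axiom}

\begin{axiom}[$\lambda$-Desirability ($\lambda$-Des), for a real $\lambda\ge1$]
If $i$ $\lambda$-defeats $j$, that is, if $d_{ij}>\lambda d_{ji}$, then $iP^vj$.
\end{axiom}

Each $\lambda$-Des implies SDes, and the axiom becomes stronger as $\lambda$ decreases. A single adverse coalition is enough to make SDes silent. Under $\lambda$-Des, a fixed share of adverse coalitions is needed.

\begin{definition}
A class of games has \emph{threshold} $\lambda^*\ge1$ if, for every $\lambda\ge1$, it admits a transitive solution satisfying $\lambda$-Des exactly when $\lambda\ge\lambda^*$.
\end{definition}

Such a solution exists if and only if no game in the class has a cycle of $\lambda$-defeats, because every acyclic relation extends to a linear order. The numbers $d_{ij}$ depend only on $\succsim$. Thresholds are therefore the same if solutions are required to depend only on $\succsim$, as they do in \cite{afm}.

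The last axiom is used only for the characterization. Like the coalitional anonymity of \cite{blm,afm}, it says that what matters is how often a player reaches each level, whoever the partners are. Lex-cel, dual-lex and every $R_c$ satisfy it.

\begin{axiom}[Count Invariance (CoI)]
If $\Delta(i,j)$ in a game $v$ equals $\Delta(i',j')$ in a game $v'$, then $iR^vj\Leftrightarrow i'R^{v'}j'$.
\end{axiom}

\section{Main results}\label{sec:main}

\subsection{The threshold for arbitrary coalitional rankings}

Our first lemma adapts the familiar reason why the Borda count respects large majorities.

\begin{lemma}\label{lem:gain}
Fix a scale $c$ and players $i,j$. Suppose that $\lambda\gamma(S)\ge|\gamma(S')|$ for all $S\in D_{ij}$ and $S'\in D_{ji}$. If $d_{ij}>\lambda d_{ji}$, then $c\cdot\Delta(i,j)>0$.
\end{lemma}
\begin{proof}
Let $\gamma_0>0$ be the minimum of $\gamma$ on the nonempty set $D_{ij}$. By \eqref{eq:score}, $c\cdot\Delta(i,j)\ge\gamma_0d_{ij}-\lambda\gamma_0d_{ji}>0$.
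\end{proof}

\begin{theorem}\label{thm:all}
For $n\ge4$ and $k\ge1$, the class of all games with $n$ players and levels $0,\dots,k$ has threshold $\min\{n-1,k\}$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} By Lemma~\ref{lem:gain}, $R_{\mathbf 1}$ satisfies $k$-Des.

For the bound $n-1$, take distinct players $i,j,l$ and $S\subseteq N\setminus\{i,j,l\}$. If $S\in D_{il}$, then $S\in D_{ij}$ or $S\in D_{jl}$. If $S+j\in D_{il}$, then comparison with $S+i+l$ shows that $S+i\in D_{jl}$ or $S+l\in D_{ij}$. Summing over $S$ gives
\[
d_{il}\le d_{ij}+d_{jl}.
\]
Now arrange distinct players $i_1,\dots,i_m$ in a cycle, and choose $t$ maximizing $d_{i_{t+1}i_t}$. Applying the inequality along the path $i_t,i_{t-1},\dots,i_{t+1}$ gives $d_{i_ti_{t+1}}\le(m-1)d_{i_{t+1}i_t}$. So there is no cycle of $(n-1)$-defeats.

\emph{Lower bound.} Let $m=\min\{n,k+1\}$. There is nothing to prove if $m=2$, so let $m\ge3$ and identify $m$ of the players with $\Z_m$. Exactly two residues $i$ satisfy $2i\equiv-1$ or $2i\equiv-2$; call them $i'$ and $i''$. For distinct $i,j\in\Z_m$ define, with values reduced to $\{0,\dots,m-1\}$,
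\[
v(\{i,j\})=i+j,\qquad v(\{i\})=i-i'-1,\qquad v(N\setminus\{i\})=i''-i.
\]
The three families are disjoint because $n\ge4$. Give all other coalitions level $0$.

Players $i$ and $i+1$ have exactly $m$ untied comparisons. These are at $S=\{j\}$ for $j\in\Z_m\setminus\{i,i+1\}$, at $S=\emptyset$, and at $S=N\setminus\{i,i+1\}$. Player $i$ wins at $\{j\}$ exactly when $j\equiv-1-i$, and this $j$ is available exactly when $i\notin\{i',i''\}$. Player $i$ wins at $\emptyset$ exactly when $i=i'$, and at $N\setminus\{i,i+1\}$ exactly when $i=i''$. Hence $d_{i,i+1}=1$ and $d_{i+1,i}=m-1$ for all $i$. This is a cycle of $\lambda$-defeats for each $\lambda<m-1$.
\end{proof}

\begin{remark}\label{rem:mono}
Monotonicity alone does not lower the bound $k$. Take players $i$ and $\alpha_s$, for $i,s\in\Z_{k+1}$. Give $\{i,\alpha_s\}$ level $(i+s)\bmod(k+1)$, all other coalitions of size at most two level $0$, and all larger ones level $k$. This game is monotonic, with $d_{i+1,i}=k$ and $d_{i,i+1}=1$.
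\end{remark}

\subsection{The threshold for multicameral legislatures}

In a legislature, levels cannot be assigned to coalitions one at a time. We therefore start with a tool for controlling the CP-comparisons among chosen parties.

A \emph{panel} consists of a set $M$ of at least two parties, vectors $x(i)\in\Z^k$ for $i\in M$, and a list of $T\ge1$ \emph{tests}, possibly with repetitions. Test $t$ has a \emph{size} $p_t\in\{1,2\}$ and a \emph{target} $\tau_t\in\Z^k$. It gives each $X\subseteq M$ of size $p_t$ the \emph{grade} $\lev(x(X)-\tau_t)$.

\begin{lemma}\label{lem:panel}
For every panel there is a $k$-house legislature on a set $N\supseteq M$, with distinct sets $C_1,\dots,C_T\subseteq N\setminus M$, such that the following hold.
\begin{itemize}
\item[(i)] For $X\subseteq M$ of size $p_t$, the level $v(X\cup C_t)$ is the grade of $X$ in test $t$. Every CP-comparison between members of $M$ that does not involve two coalitions of this form is a tie. Thus $d_{ij}$ and $\Delta(i,j)$, for $i,j\in M$, can be read from the grades.
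\item[(ii)] In each house, every member of $M$ has more seats than every other party. If some test of size $1$ gives some grade below $k$, then each party outside $M$ is strictly less desirable than a member of $M$.
\item[(iii)] Suppose that no vector $x(X)-\tau_t$ with $|X|=p_t$ has a nonnegative coordinate after a negative one. Then every level is complete.
\end{itemize}
\end{lemma}
\begin{proof}
Add parties $z$ and $\alpha_t,\beta_t$ for $1\le t\le T$. Let $L=10T+10$, let $H>4TL$ be any integer, and put $Q=2H+2L$. Define positive base weights by
\[
B(i)=H+1\ \ (i\in M),\qquad B(z)=H,\qquad B(\alpha_t)=L+3t,\qquad B(\beta_t)=L-3t-p_t.
\]
Call the parties of $M+z$ \emph{large} and the others \emph{small}. Let $C_t=\{\alpha_t,\beta_t,z\}$ if $p_t=1$, and $C_t=\{\alpha_t,\beta_t\}$ if $p_t=2$.

We claim that $B(S)=Q$ exactly when $S=X\cup C_t$ for some $t$ and some $X\subseteq M$ of size $p_t$. These coalitions do have base weight $Q$. Conversely, let $B(S)=Q$. The small parties weigh less than $2TL$ in total, so $S$ has exactly two large parties. If $p\in\{1,2\}$ of them lie in $M$, the small members of $S$ weigh $2L-p$. One small party weighs at most $L+3T<2L-2$, and three weigh at least $3L-9T-6>2L$. So $S$ has exactly two small members. Two $\alpha$'s weigh more than $2L$, and two $\beta$'s weigh less than $2L-2$. Finally, $\alpha_t$ and $\beta_s$ weigh $2L+3(t-s)-p_s$, which equals $2L-p$ only if $t=s$ and $p=p_t$. This proves the claim.

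Put $y(i)=x(i)$ for $i\in M$, $y(\alpha_t)=-\tau_t$, and $y=0$ for the other parties. Let $K=2+\max_r\sum_{i\in N}|y_r(i)|$, and define
\[
w_r(i)=KB(i)+y_r(i),\qquad q_r=KQ.
\]
All numbers of seats are positive. By the choice of $K$, in every house $r$,
\begin{equation}\label{eq:gap}
B(S)>Q\ \Rightarrow\ w_r(S)-q_r\ge2,\qquad B(S)<Q\ \Rightarrow\ w_r(S)-q_r\le-2.
\end{equation}
In particular $q_r\le w_r(N)$. For the remaining coalitions,
\begin{equation}\label{eq:test}
w(X\cup C_t)-q=x(X)-\tau_t.
\end{equation}
Exchanging two members of $M$ preserves $B$, so (i) follows.

For (ii), a larger base weight gives more seats in every house. Hence $d_{ji}=0$ for $i\in M$ and $j\notin M$. Suppose that a test $t$ of size $1$ gives $i'$ a grade below $k$, and take $i\in M\setminus\{i'\}$. Then $\{i',\alpha_t,\beta_t\}\in D_{iz}$, and $\{i',z\}\in D_{ij}$ for every small party $j$.

Under the hypothesis of (iii), equations \eqref{eq:gap} and \eqref{eq:test} show that $v(S)\ge r$ if and only if $w_r(S)\ge q_r$. So every level is complete.
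\end{proof}

For $k\ge2$ define
\[
\lambda_k=\frac{k-1+\sqrt{(k-1)(k+3)}}2,\qquad c^*=\Big(\frac1{\lambda_k+1},\frac1{\lambda_k},\dots,\frac1{\lambda_k}\Big).
\]
Since $\lambda_k^2=(k-1)(\lambda_k+1)$, the coordinates of $c^*$ sum to $1$. For $k=2$ we have $\lambda_2=\varphi$, and $c^*$ is proportional to $(1,\varphi)$, which gives the levels the values $0,1,\varphi^2$.

\begin{theorem}\label{thm:houses}
For $k\ge2$, the class of all $k$-house legislatures has threshold $\lambda_k$. More precisely, $R_{c^*}$ satisfies $\lambda_k$-Des on all games with levels $0,\dots,k$ whose level $1$ is complete. For each $1\le\lambda<\lambda_k$, there is a $k$-house legislature in which every party is $\lambda$-defeated.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $S\in D_{ij}$ and $S'\in D_{ji}$. If $v(S+i)\ge2$, then $\lambda_k\gamma(S)\ge1\ge|\gamma(S')|$. Otherwise $v(S+i)=1$ and $v(S+j)=0$. Completeness of level $1$ then forces $v(S'+i)\ge1$, so
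\[
|\gamma(S')|\le1-c_1^*=\lambda_kc_1^*=\lambda_k\gamma(S).
\]
Lemma~\ref{lem:gain} applies.

\emph{Lower bound.} The idea is to line up the parties so that, along the line, a grade rises in one jump and then falls one level at a time. Choose positive integers $a,b$ with $\lambda<a/b<\lambda_k$, and let $m\ge3$. Put $M=\{1,\dots,m\}$ and $x(i)=(i,-i,\dots,-i)$. For each $s\in\{3-k,\dots,m\}$ take $a+b$ tests of size $1$, whose targets have $r$th coordinate $r-k-s$ for $2\le r\le k$. The first coordinate is $s$ for $a$ of them (type I) and $0$ for the other $b$ (type II).

A test of type II gives party $i$ the grade
\[
\sigma_s(i)=\max\{1,\min\{k,k+s-i\}\}.
\]
A test of type I gives $\sigma_s(i)$ if $i\ge s$, and $0$ if $i<s$. Apply Lemma~\ref{lem:panel} to this panel.

Let $i<m$. We have $\sigma_s(i)\ge\sigma_s(i+1)$, with strict inequality exactly for the $k-1$ values $s=i+2-k,\dots,i$. For these values, both types favor $i$. The only tests favoring $i+1$ are those of type I with $s=i+1$. Therefore
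\[
\frac{d_{i,i+1}}{d_{i+1,i}}=\frac{(k-1)(a+b)}a>(k-1)\Big(1+\frac1{\lambda_k}\Big)=\lambda_k>\lambda.
\]
Between parties $m$ and $1$, all tests of type I with $2\le s\le m$ favor $m$. Counting the remaining tests gives
\[
d_{m1}\ge(m-1)a,\qquad d_{1m}\le(k-1)a+(m+k-2)b.
\]
Since $a>\lambda b$, we have $d_{m1}>\lambda d_{1m}$ for large $m$. So $M$ forms a cycle of $\lambda$-defeats. Every other party is $\lambda$-defeated by Lemma~\ref{lem:panel}(ii).
\end{proof}

\subsection{The threshold for two houses voting by simple majority}

Under simple majority, the fate of a coalition is tied to that of its complement. Whether this lowers the threshold depends on whether the first house can split evenly. Note that $\varphi=1+1/\varphi$ and $\psi=\frac12+1/\psi$.

\begin{theorem}\label{thm:parity}
Consider the class of $2$-house legislatures in which both houses vote by simple majority and the size of each house has a prescribed parity. Its threshold is $\varphi$ if the first house has even size, and $\psi$ if it has odd size. These thresholds are attained by $R_{(1,\varphi)}$ and $R_{(1,\psi)}$, respectively. For each $\lambda\ge1$ below the threshold, the class contains a legislature in which every party is $\lambda$-defeated and the three largest parties form a cycle of $\lambda$-defeats.
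\end{theorem}
\begin{proof}
\emph{Upper bound.} The even case follows from Theorem~\ref{thm:houses}. Let the first house have odd size, put $c=(1,\psi)$, and take two parties. If one has at least as many seats as the other in both houses, the hypothesis of Lemma~\ref{lem:gain} holds vacuously. Otherwise name them so that $w_1(i)>w_1(j)$ and $w_2(i)<w_2(j)$.

The only possible untied values of $(v(S+i),v(S+j))$ are $(1,0)$, $(2,0)$ and $(1,2)$. Let $n_{10},n_{20},n_{12}$ count them. Then $d_{ij}=n_{10}+n_{20}$, $d_{ji}=n_{12}$, and
\[
c\cdot\Delta(i,j)=d_{ij}+\psi n_{20}-\psi d_{ji}.
\]
This is positive if $d_{ij}>\psi d_{ji}$.

For the other direction, let $S$ be of type $(2,0)$ and put $S'=N\setminus(S+i+j)$. The complement of $S'+j$ wins both houses, so $S'+j$ loses both. As $w_2(i)<w_2(j)$, the coalition $S'+i$ also loses the second house. It wins the first, because its complement $S+j$ loses there and the size is odd. So $S'$ is of type $(1,0)$. Hence $n_{20}\le n_{10}$, that is, $n_{20}\le d_{ij}/2$. Using $1+\psi/2=\psi^2$, we get
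\[
c\cdot\Delta(i,j)\le\psi(\psi d_{ij}-d_{ji}),
\]
which is negative if $d_{ji}>\psi d_{ij}$.

\emph{Lower bound.} Take $M=\{1,2,3\}$ with $x(1)=(2,0)$, $x(2)=(1,1)$ and $x(3)=(0,2)$. For positive integers $a,b$, use the following tests. Here $i\to j$ marks a comparison won by $i$ against $j$.
\begin{center}
\begin{tabular}{ccccll}
\hline
Test&Copies&Size&Target&Grades&Wins\\
\hline
A&$a$&1&$(1,1)$&$1,2,0$ for $\{1\},\{2\},\{3\}$&$2\to1,\ 2\to3,\ 1\to3$\\
B&$a$&2&$(2,2)$&$1,2,0$ for $\{1,2\},\{1,3\},\{2,3\}$&$1\to2,\ 3\to2,\ 1\to3$\\
C&$b$&1&$(0,1)$&$1,2,2$ for $\{1\},\{2\},\{3\}$&$2\to1,\ 3\to1$\\
D&$b$&1&$(0,2)$&$1,1,2$ for $\{1\},\{2\},\{3\}$&$3\to2,\ 3\to1$\\
\hline
\end{tabular}
\end{center}
Take the legislature built in the proof of Lemma~\ref{lem:panel}, and write $W_r=w_r(N)$. Since $T\ge4$,
\[
B(N)-2Q=(2T-4)L+3-\textstyle\sum_tp_t>0.
\]
So $W_r-2q_r$ is positive and does not depend on $H$.

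Let $\varepsilon_r=0$ if house $r$ is to have odd size, and $\varepsilon_r=1$ otherwise. Add a party $z'$ with $W_r-2q_r+1+\varepsilon_r$ seats in house $r$, and let both houses vote by simple majority. House $r$ now has $2(W_r-q_r)+1+\varepsilon_r$ seats and quota $W_r-q_r+1+\varepsilon_r$. For $S\subseteq N$, it follows that
\begin{align*}
S+z'\text{ wins house }r&\iff w_r(S)\ge q_r,\\
S\text{ wins house }r&\iff w_r(N\setminus S)-q_r\le-1-\varepsilon_r.
\end{align*}
Within $M$, the comparisons at coalitions containing $z'$ thus give exactly the wins in the table.

Now consider a coalition $S$ without $z'$. If $B(N\setminus S)\ne Q$, then by \eqref{eq:gap} its level is unchanged by exchanges within $M$. Otherwise $N\setminus S=X\cup C_t$, and $S$ has level $\lev(\tau_t-x(X)-\mathbf 1-\varepsilon)$. If $\varepsilon_1=1$, this level is always $0$. If $\varepsilon_1=0$, it is $0$ except in two cases, where it is $1$:
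\begin{itemize}
\item test A with $X=\{3\}$, so that $S\cap M=\{1,2\}$, which adds the wins $2\to3$ and $1\to3$;
\item test B with $X=\{2,3\}$, so that $S\cap M=\{1\}$, which adds the wins $1\to2$ and $1\to3$.
\end{itemize}
With $\kappa=2-\varepsilon_1$, we obtain for both parities
\[
d_{21}=d_{32}=a+b,\qquad d_{12}=d_{23}=\kappa a,\qquad d_{13}=2\kappa a,\qquad d_{31}=2b.
\]
The claimed threshold $\lambda^*$ satisfies $\lambda^*=1/\kappa+1/\lambda^*$. Choose $a,b$ so that $\mu=\kappa a/b$ lies in $(\lambda,\lambda^*)$. Then $d_{13}/d_{31}=\mu>\lambda$, and $d_{32}/d_{23}=d_{21}/d_{12}=1/\kappa+1/\mu>\lambda^*$. This is the required cycle.

Finally, take $H$ so large that $z'$ has fewer seats than each member of $M$ in both houses, and any three of the four large parties win both houses. Then $\{2,z\}\in D_{1z'}$, so $z'$ is strictly less desirable than party $1$. For the other parties outside $M$, the argument for Lemma~\ref{lem:panel}(ii) applies once $z'$ is added to the coalitions used there.
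\end{proof}

\subsection{The threshold when every level is complete}

The upper bound in Theorem~\ref{thm:houses} uses completeness at one level only. We now find what completeness at all levels gives. For $k\ge2$, let $h=\lceil k/2\rceil$, let $\rho\in[\frac12,1)$ solve $\rho^h+\rho^{k-h}=1$, and put $\nu_k=\rho/(1-\rho)$. Since $\rho^h\le\frac12\le\rho^{k-h}$, we have $\nu_k\sim k/\ln4$ as $k\to\infty$.

\begin{theorem}\label{thm:complete}
For $k\ge2$, the class of games with levels $0,\dots,k$ in which every level is complete has threshold $\nu_k$. So does its subclass of $k$-house legislatures.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Take the scale with $u_r=1-\rho^r$ for $r\le h$ and $u_r=\rho^{k-r}$ for $r\ge h$. The two formulas agree at $r=h$. Since $h-1\le k-h$, we have $\rho^s+\rho^{s-1}\ge1$ for $1\le s\le h$. Hence
\begin{align*}
\nu_kc_r&=\rho^r=1-u_r\ge u_{r-1}&&\text{for }r\le h,\\
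\nu_kc_r&=\rho^{k-r+1}=u_{r-1}\ge1-u_r&&\text{for }r>h.
\end{align*}
Let $S\in D_{ij}$, $S'\in D_{ji}$ and $r=v(S+i)$. As level $r$ is complete, either $v(S'+j)\le r-1$ or $v(S'+i)\ge r$. So
\[
|\gamma(S')|\le\max\{u_{r-1},1-u_r\}=\nu_kc_r\le\nu_k\gamma(S),
\]
and Lemma~\ref{lem:gain} applies.

\emph{Lower bound.} Since $\nu_2=1$, assume $k\ge3$. Arrange $M=\{1,\dots,k\}$ in a circle, with party $0$ meaning party $k$, and put $x_r(i)=-((i-r)\bmod k)$. For $s\in\{1,\dots,k\}$ and $i\in\{1,\dots,k\}$ define
\[
f_s(i)=\begin{cases}k&i<s\\ i&i\ge s\end{cases}\quad\text{if }s\le h,\qquad
f_s(i)=\begin{cases}i&i<s\\ 0&i\ge s\end{cases}\quad\text{if }s>h.
\]
Each set $\{i:f_s(i)\ge r\}$ is a circular interval starting at $r$, of some length $\ell_{sr}\in\{0,\dots,k\}$. It therefore equals $\{i:x_r(i)\ge1-\ell_{sr}\}$. These sets decrease with $r$. So the test of size $1$ with target $(1-\ell_{sr})_{r=1}^k$ has grades $f_s$ and meets the hypothesis of Lemma~\ref{lem:panel}(iii).

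Use $\omega_s$ copies of this test, for each $s$. The resulting legislature is complete at every level, and the grades give
\[
d_{r-1,r}=\omega_r,\qquad d_{r,r-1}=\sum_{s\le h,\ s<r}\omega_s+\sum_{s>h,\ s>r}\omega_s.
\]
First allow real multiplicities, and take $\omega_s=(1-\rho)\rho^{h-s}$ for $s\le h$ and $\omega_s=(1-\rho)\rho^{s-h-1}$ for $s>h$. The two groups sum to $1-\rho^h=\rho^{k-h}$ and $1-\rho^{k-h}=\rho^h$, respectively. Hence
\[
d_{r,r-1}=\begin{cases}(\rho^{h-r+1}-\rho^h)+\rho^h&\text{if }r\le h,\\ \rho^{k-h}+(\rho^{r-h}-\rho^{k-h})&\text{if }r>h.\end{cases}
\]
In both cases $d_{r,r-1}=\nu_kd_{r-1,r}$. Given $\lambda<\nu_k$, replace the $\omega_s$ by sufficiently close positive rationals and clear denominators. This gives a cycle of $\lambda$-defeats.
\end{proof}

\subsection{An axiomatic characterization of the optimal scale}

At the threshold of Theorem~\ref{thm:houses}, a solution based on counting coalitions has almost no freedom left. We first describe some legislatures on which to apply the axioms.

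\begin{lemma}\label{lem:diff}
Let $k\ge2$.
\begin{itemize}
\item[(i)] For all $y,y'\in\Z^k$, some $k$-house legislature has $\Delta(1,2)=y$ and $\Delta(2,3)=y'$. It can be chosen so that the untied comparisons of parties $1$ and $2$ are, for each $r$, exactly $|y_r|$ comparisons between levels $r$ and $r-1$, won by party $1$ if $y_r>0$ and by party $2$ if $y_r<0$.
\item[(ii)] For distinct $r,s\in\{1,\dots,k\}$ and positive integers $a,b$, some $k$-house legislature has $d_{12}=a$, $d_{21}=b$ and $\Delta(1,2)=ae_r-b(e_s+\dots+e_k)$.
\end{itemize}
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:panel} with tests of size $1$.

(i) Choose $J\ge1$ and $x(1),x(2),x(3)\in\{0,\dots,J\}^k$ with $x(1)-x(2)=y$ and $x(2)-x(3)=y'$. For each $r$ and each $s\in\{1,\dots,J\}$, use the target $(0,\dots,0,s,J+1,\dots,J+1)$, with $s$ in position $r$. It gives party $i$ the grade $r$ if $x_r(i)\ge s$, and $r-1$ otherwise.

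(ii) Let $x(1)=e_r$ and $x(2)=e_s$. Use $a$ copies of the target $(0,\dots,0,1,2,\dots,2)$, with $1$ in position $r$, and $b$ copies of the target $e_s$. They give parties $1$ and $2$ the grades $(r,r-1)$ and $(s-1,k)$, respectively.
\end{proof}

\begin{theorem}\label{thm:char}
\leavevmode
\begin{itemize}
\item[(a)] On the class of all $2$-house legislatures, $R_{(1,\varphi)}$ is the unique solution satisfying $\varphi$-Des and CoI.
\item[(b)] For $k\ge2$, let $R$ be a transitive solution on all $k$-house legislatures that satisfies $\lambda_k$-Des and CoI. Then $c^*\cdot\Delta(i,j)>0$ implies $iP^vj$. In particular, $R_c$ satisfies $\lambda_k$-Des on this class only if $c$ is proportional to $c^*$.
\end{itemize}
\end{theorem}
\begin{proof}
The solution $R_{c^*}$ satisfies CoI by definition and $\lambda_k$-Des by Theorem~\ref{thm:houses}.

Let $R$ satisfy these two axioms. By CoI and Lemma~\ref{lem:diff}(i), there is a unique set $\Pi\subseteq\Z^k$ such that $iP^vj$ if and only if $\Delta(i,j)\in\Pi$. For a rational number $\mu=a/b>\lambda_k$, with $a,b$ positive integers, put
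\[
g_1=(\mu+1)e_1-\mathbf 1,\qquad g_r=\mu e_r-\mathbf 1\quad(r\ge2).
\]
Apply Lemma~\ref{lem:diff}(ii), with $s=2$ if $r=1$ and $s=1$ otherwise. By $\lambda_k$-Des,
\begin{equation}\label{eq:gen}
bg_r\in\Pi\quad\text{for all }r.
\end{equation}

(a) Let $y\in\Z^2$ satisfy $y_1+\varphi y_2>0$. There are three cases.
\begin{itemize}
\item If $y_1,y_2\ge0$, then $y\in\Pi$ by Lemma~\ref{lem:diff}(i) and SDes.
\item If $y_2<0$, then $y=bg_1$ with $a=y_1$ and $b=-y_2$, and $a/b>\varphi$.
\item If $y_1<0$, then $y=bg_2$ with $a=y_2-y_1$ and $b=-y_1$, and $a/b>1+1/\varphi=\varphi$.
\end{itemize}
So $y\in\Pi$ in every case, and $R$ agrees with all strict comparisons of $R_{(1,\varphi)}$. As $\varphi$ is irrational, $R_{(1,\varphi)}$ ties $i$ and $j$ only if $\Delta(i,j)=0=\Delta(j,i)$. Then CoI and totality force $R$ to tie them too.

(b) By Lemma~\ref{lem:diff}(i) and transitivity, both $\Pi$ and its complement are closed under addition. Hence an integer vector lies in $\Pi$ whenever it is a combination of one or more members of $\Pi$ with positive rational coefficients.

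Let $y\in\Z^k$ satisfy $c^*\cdot y>0$. For rational $\mu>\lambda_k$, put
\[
c=\Big(\frac1{\mu+1},\frac1\mu,\dots,\frac1\mu\Big),\qquad\delta=1-\sum_rc_r>0,\qquad Z=\frac{c\cdot y}\delta,\qquad\zeta_r=c_r(y_r+Z).
\]
Then $g_r=e_r/c_r-\mathbf 1$ and $\sum_r\zeta_r=\delta Z+(1-\delta)Z=Z$. It follows that $\sum_r\zeta_rg_r=y$. As $\mu$ decreases to $\lambda_k$, we have $c\to c^*$ and $\delta\to0$, so $Z\to+\infty$. For some rational $\mu$, all $\zeta_r$ are therefore positive rationals, and \eqref{eq:gen} gives $y\in\Pi$.

Finally, if a scale $c$ is not proportional to $c^*$, then some $y\in\Z^k$ has $c^*\cdot y>0>c\cdot y$. By what we have just proved, $R_c$ violates $\lambda_k$-Des.
\end{proof}

\section{Comparison between the axioms}\label{sec:comp}

The two axioms of Theorem~\ref{thm:char}(a) are independent, and neither implies transitivity. The CP-majority satisfies $\varphi$-Des and has cycles by Theorem~\ref{thm:houses}, so it violates CoI. The solution that puts $i$ strictly above $j$ only when $\Delta(i,j)=e_1$ satisfies CoI. It is not transitive, by Lemma~\ref{lem:diff}(i) with $y=y'=e_1$, so it violates $\varphi$-Des.

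Two axioms used in \cite{afm} rule out every strengthening of the kind studied here. \emph{Independence from the Worst Set} (IWS) says that, in a coalitional ranking with at least two classes, splitting the worst class preserves all strict comparisons of players. \emph{Independence from the Best Set} (IBS) says the same of the best class. Lex-cel and $L^{(1)}$ satisfy SDes and IWS, and their duals satisfy SDes and IBS \cite{afm}.

\begin{proposition}\label{prop:iws}
Let $\lambda\ge1$. A solution defined on the coalitional rankings of all finite player sets that satisfies SDes and either IWS or IBS violates $\lambda$-Des in some $2$-house legislature.
\end{proposition}
\begin{proof}
Take an integer $a>\lambda$. Under IWS, use Lemma~\ref{lem:diff}(i) with $y=(a,-1)$, so that $d_{12}=a$ and $d_{21}=1$. If levels $0$ and $1$ are merged, party $2$ becomes strictly more desirable than party $1$. By SDes and IWS, it is ranked strictly above party $1$ in the original legislature too. Under IBS, use $y=(-1,a)$ and merge levels $1$ and $2$.
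\end{proof}

Table~\ref{tab} collects the thresholds for small $k$.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\hline
Class of games with levels $0,\dots,k$&$k=2$&$k=3$&$k=4$&$k=5$\\
\hline
All games, or all monotonic games&2&3&4&5\\
$k$-house legislatures&1.618&2.732&3.791&4.828\\
Simple majority, even first house&1.618&&&\\
Simple majority, odd first house&1.281&&&\\
Every level complete&1&1.618&2.414&3.080\\
\hline
\end{tabular}
\caption{Thresholds, to three decimals, when the number of players is unrestricted.}\label{tab}
\end{table}

\section{Case study}\label{sec:case}

Large majorities are overruled in real data. For the Dutch States General, the computations in the arXiv version of \cite{afm} show that the party GrKO wins $1016$ CP-comparisons against OSF and loses $405$. This is a majority of $71.5\%$, yet $L^{(1)}$ ranks OSF above GrKO. Since $1016/405>\varphi$, Theorem~\ref{thm:houses} shows that one transitive ranking can respect this majority together with all others of at least the same strength. Indeed, the reported counts give $\Delta(\mathrm{GrKO},\mathrm{OSF})=(1016,91)$, so $R_{(1,\varphi)}$ ranks GrKO above OSF.

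In the same data, lex-cel ranks OSF above Van Vliet, who wins their comparisons by $504$ to $437$. This ratio is below even $\psi$. By Theorem~\ref{thm:parity}, no transitive solution can promise to respect majorities of that size in all bicameral legislatures voting by simple majority.

\section{Final remarks}\label{sec:final}

Strict desirability can be strengthened a long way without giving up transitivity. In a bicameral legislature, unanimity of the untied CP-comparisons can be replaced by any share above $1/\varphi$, and in general no lower cutoff works. By Proposition~\ref{prop:iws}, the price is giving up IWS and IBS.

Our legislative lower bounds let the numbers of parties and seats grow as $\lambda$ approaches the threshold. We have not determined the thresholds for legislatures with a fixed number of parties, or for three or more houses that all vote by simple majority. It would also be interesting to know whether a Banzhaf ranking remains optimal when completeness is assumed at an arbitrary set of levels. The results above settle this when the set is empty, consists of the first level, or contains every level.

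\end{document}
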